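# WHEN TWO LIMITING LEVELS REPLACE UNIFORM INTEGRABILITY IN THE CONVERGENCE OF VECTOR QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let distributions $F_n$ on $\mathbb R^k$ converge weakly to $F$, and let their optimal quantizers converge. Abaya and Wise proved that the limit is optimal for $F$ if the cost is continuous, nondecreasing and uniformly integrable. Can the last hypothesis be deleted? We give a necessary and sufficient condition on a continuous nondecreasing cost for every limit with at least two levels to be optimal for its number of levels, whatever the tails of the $F_n$. The condition holds for every power $t^r$, and it holds for $\exp(t^\alpha)-1$ exactly when $\alpha<1$. For $t^r$ with $r>1$, at least two levels, codebooks in a fixed ball, and a bound on the $r$-th moment of $F$ alone, the excess distortion is at most a constant times the Prokhorov distance to the power $1/r$. This exponent is sharp. For the Euclidean norm and a fixed number of levels, the constant can be made independent of the dimension exactly when $r\le2$.

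## I. INTRODUCTION AND PRELIMINARIES

Let $Q_n$ be an optimal quantizer for $F_n$, where $F_n$ tends weakly to $F$ and $Q_n$ tends to $Q$. What must be known about the tails of the $F_n$ before $Q$ can be declared optimal for $F$? The question matters when the design distribution comes from heavy-tailed or corrupted data. Abaya and Wise [1, Theorems 2.1 and 2.2] assume that the cost is uniformly integrable with respect to $\{F_n\}$, and they show by an example that the assumption cannot simply be omitted. Their example uses squared error and a single level.

For the cost $t^r$, their assumption amounts to convergence in the Wasserstein distance of order $r$. This is also the setting of the continuity theorems of Pollard [10] and Jaffe [4], and of the rates of Liu and Pagès [9]. For one level, Schötz [11] and Jaffe [5] lowered the order of the moments involved to $r-1$. The closest work for several levels is that of Blanchard, Jaffe and Zhivotovskiy [2], on squared error and independent samples with a finite mean. They show that outliers can carry levels away. They also prove that the remaining levels approach an optimal codebook of possibly smaller size, provided that a population optimum exists and the cells are constrained to contain enough samples [2, Theorem 5.5].

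We show that for every power cost the tail assumption can be deleted altogether once the limit has two levels. We then determine all continuous nondecreasing costs for which this is so. The limit is optimal for its own number of levels; we do not assert that no level escapes to infinity, which is false without a tail assumption. For powers $r>1$ we also obtain a sharp rate, for bounded codebooks and under a moment bound on $F$ only.

The argument rests on moving one level into the tail, the swap move of local search [6]. Estimates of the gain from an added level appear in [3], and the capture of a level by outliers is the mechanism behind the negative results of [2]. The passage from a tail bound to insensitivity to small sets is familiar in robust estimation [12]. Here the tail bound is deduced from optimality itself.

We now fix notation. Let $\|\cdot\|$ be any norm on $\mathbb R^k$, let $U_a=\{x:\|x\|\le a\}$, and let $d(x,A)$ be the distance from $x$ to $A$. A *cost* is a nondecreasing left-continuous function $C:[0,\infty)\to[0,\infty)$ with $C(0)=0$. We put $C(t)=0$ for $t<0$. A nearest-neighbor quantizer is identified with its *codebook* $A$, a finite nonempty set of levels. Its distortion is
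$$D(A,F)=\int c_A\,dF,\qquad c_A=\min_{y\in A}c_y,\qquad c_y(x)=C(\|x-y\|).\tag{1}$$
Put
$$h(t)=C(t+1)-C(t),\qquad \Delta_a(x)=C(\|x\|+a)-C(\|x\|-a),$$
$$g_a(x,y)=\big[C(\|x\|-a)-C(\|x-y\|)\big]^+.$$
If $A,B\subset U_a$, then $|c_A-c_B|\le\Delta_a$ and $g_a(\cdot,y)\le(c_A-c_y)^+$.

The *redundancy* of $A$ is
$$R(A,F)=\sup_{|B|\le|A|}\int(c_A-c_B)\,dF\tag{2}$$
if $D(A,F)<\infty$ or if every $\Delta_a$ is $F$-integrable. Otherwise we put $R(A,F)=\infty$. We call $A$ *optimal* for $F$ if $R(A,F)=0$. When the distortion is finite, this is the usual optimality among quantizers with at most $|A|$ levels. Subtracting inside the integral, as in [2, 11], keeps the notion meaningful for heavier tails.

We write $A_n\to A$ if $A_n$ is a disjoint union $A_n'\cup A_n''$, where $A_n'\to A$ in Hausdorff distance and $\inf\{\|y\|:y\in A_n''\}\to\infty$. The set $A_n''$ may be empty. In $\mathbb R^k$ this is equivalent to $d(x,A_n)\to d(x,A)$ on a dense set, so it follows from the convergence of quantizers used in [1].

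The condition on the cost is as follows.

**Condition (H).** For every $\varepsilon>0$ there are a constant $K$ and a random vector $Y$ such that, for all $x\in\mathbb R^k$,
$$C(\|x\|+1)-C(\|x\|)\le K+\varepsilon\,E\big[C(\|x\|)-C(\|x-Y\|)\big]^+.$$

Thus, up to a constant, the effect of moving a level by one unit is small compared with the gain from adding a level at random. Corollary 2.3 reduces (H) to a growth condition for regular costs.

Fix a $\frac12$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le5^k$. The cones $V_u=\{x\ne0:\|x/\|x\|-u\|\le\frac12\}$, $u\in\mathcal U$, cover $\mathbb R^k\setminus\{0\}$. For $x\in V_u$ the triangle inequality gives
$$\|x+su\|\ge\|x\|+\tfrac s2\quad(s\ge0),\qquad \|x-su\|\le\|x\|-\tfrac s2\quad(0\le s\le\|x\|).\tag{3}$$

Finally, $\pi(F,G)\le1$ denotes the Prokhorov distance, which metrizes weak convergence. We use a theorem of Strassen [13].

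**Theorem 1.1.** *If $F,G$ are distributions on a separable Banach space and $\pi=\pi(F,G)$, there are random vectors $X\sim F$ and $X'\sim G$ with $P\{\|X-X'\|>\pi\}\le\pi$.*

## II. DEVELOPMENT

We begin with two inequalities that hold in any normed space. Let every $\Delta_a$ be $G$-integrable.

First, suppose $|A|\ge2$, and let $B$ be obtained from $A$ by replacing a level $p$ with a point $y$. Then
$$c_A-c_B=\max\{c_A-c_{A\setminus\{p\}},\,c_A-c_y\}\ge(c_A-c_y)^+-(c_{A\setminus\{p\}}-c_A).$$
Integration gives
$$\sup_y\int(c_A-c_y)^+dG\le R(A,G)+\int(c_{A\setminus\{p\}}-c_A)\,dG.\tag{4}$$
This is where a second level is needed.

Second, let $p\in A'\subset A$. Put $Tx=x$ if $d(x,A')=d(x,A)$, and $Tx=p$ otherwise. Let $G'$ be the image of $G$ under $T$. Every $\Delta_a$ is $G'$-integrable, and
$$R(A',G')\le R(A,G).\tag{5}$$
Indeed, given $|B|\le|A'|$, put $B^*=B\cup(A\setminus A')$, so that $|B^*|\le|A|$. It suffices to check that
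$$c_{A'}(Tx)-c_B(Tx)\le c_A(x)-c_{B^*}(x).$$
If $d(x,A')=d(x,A)$, this follows from $c_{B^*}\le c_B$. Otherwise the left side is nonpositive and the right side is nonnegative. Note also that if $A'\subset U_a$ and the other levels have norm at least $\rho$, then $Tx=x$ for $\|x\|\le(\rho-a)/2$.

*Sufficiency of (H).* Assume (H). By Theorem A.1 of the Appendix, for every integer $a\ge1$ and every $\varepsilon>0$ there are $K_\varepsilon$ and $Y$, depending also on $a$, with
$$\Delta_a(x)\le K_\varepsilon+\varepsilon\,Eg_a(x,Y)\quad\text{for all }x.\tag{6}$$
Since $g_a\le c_A$ when $A\subset U_a$, finite distortion makes every $\Delta_a$ integrable. Hence so does finite redundancy.

Let $F_n\to F$ weakly and $A_n\to A$, with $|A|\ge2$. Assume that $C$ is continuous, or that $F_n\to F$ setwise, or that $F$ gives no mass to any sphere. We show that
$$R(A,F)\le R_*:=\liminf_n R(A_n,F_n).$$
We may suppose that $R_*<\infty$ and pass to a subsequence that attains the lower limit.

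Apply (5) to $A_n'\subset A_n$. By tightness, the resulting $F_n'$ differ from $F_n$ by $o(1)$ in total variation, so they converge to $F$ in the same sense as the $F_n$. After dropping the primes and finitely many terms, we may assume that
$$A_n\to A\text{ in Hausdorff distance},\qquad |A_n|\ge|A|,$$
$$R(A_n,F_n)\le R_*+1,\qquad \limsup_n R(A_n,F_n)\le R_*.$$

Fix a codebook $B$ with $|B|\le|A|$. Take any integer $a\ge1$ such that $U_a$ contains $A$, $B$ and all the $A_n$. By (4),
$$S_n:=\sup_y\int g_a(x,y)\,dF_n(x)\le R_*+1+\int\Delta_a\,dF_n<\infty.$$
By (6) and Tonelli's theorem, every Borel set $\Lambda$ satisfies
$$\int_\Lambda\Delta_a\,dF_n\le K_\varepsilon F_n(\Lambda)+\varepsilon S_n.$$
The choice $\Lambda=\mathbb R^k$, $\varepsilon=\frac12$ gives $S_n\le2(R_*+1+K_{1/2})$. Now take $\Lambda=\{\|x\|>b\}$, let $b\to\infty$ using tightness, and then let $\varepsilon\to0$. We obtain
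$$\sup_n\int\Delta_a\,dF_n<\infty,\qquad \omega(b):=\sup_n\int_{\|x\|>b}\Delta_a\,dF_n\to0.\tag{7}$$
Thus the differences of costs are uniformly integrable, although the costs need not be.

Let $\chi_b(x)=\min\{1,(b+1-\|x\|)^+\}$. The integrals of the bounded functions $\chi_b\Delta_a$ and $\chi_bc_B$ against $F_n$ converge to their integrals against $F$. This is immediate under the first two alternatives. Under the third, it holds because their discontinuities lie on countably many spheres. By (7) and monotone convergence, $\Delta_a$ is $F$-integrable. Since $a$ can be arbitrarily large, formula (2) applies to $F$.

For $\theta>0$ and large $n$ we have $c_{A_n}(x)\ge C(d(x,A)-\theta)$ for all $x$, and the right side is lower semicontinuous. Weak convergence, followed by $\theta\downarrow0$, therefore gives
$$\liminf_n\int\chi_bc_{A_n}\,dF_n\ge\int\chi_bc_A\,dF.$$
Since $R(A_n,F_n)\ge\int\chi_b(c_{A_n}-c_B)\,dF_n-\omega(b)$, it follows that
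$$R_*\ge\int\chi_b(c_A-c_B)\,dF-\omega(b).$$
Let $b\to\infty$ by dominated convergence and take the supremum over $B$. This proves the first theorem.

**Theorem 2.1.** *Let the cost $C$ satisfy (H). Let $F_n\to F$ weakly on $\mathbb R^k$, and let $A_n\to A$ with $|A|\ge2$. Assume that $C$ is continuous, or that $F_n\to F$ setwise, or that $F$ gives no mass to any sphere. Then*
$$R(A,F)\le\liminf_{n\to\infty}R(A_n,F_n).$$
*In particular, if $A_n$ is optimal for $F_n$, or merely has redundancy tending to zero, then $A$ is an optimal $|A|$-level codebook for $F$.*

*Necessity of (H).* Let $C$ be continuous, let (H) fail for some $\varepsilon$, and fix $N\ge2$. Then $C$ is unbounded. We first construct measures of small mass that respond to a unit displacement of a level but offer only a bounded gain to a new level.

Let $\mathcal M$ be the set of nonnegative measures on $\mathbb R^k$ of mass at most one. It is convex and vaguely compact. For each $x$, the function $g_0(x,\cdot)$ is continuous and vanishes for $\|y\|\ge2\|x\|$. Hence, for a fixed integer $n\ge1$,
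$$\psi_x(\lambda)=n+\varepsilon\int g_0(x,y)\,d\lambda(y)-h(\|x\|)$$
is continuous and affine on $\mathcal M$.

No $\lambda$ makes all the $\psi_x$ nonnegative, since completing it to a probability measure would give the inequality in (H). By compactness, the same is true with $x$ restricted to some finite set $\Xi$. The compact convex set $\{(\psi_x(\lambda))_{x\in\Xi}:\lambda\in\mathcal M\}$ therefore misses the nonnegative orthant. Strict separation gives a nonnegative measure $\nu_n$ on $\Xi$ with $\int\psi_x(\lambda)\,d\nu_n(x)<0$ for all $\lambda$. Taking $\lambda=\delta_y$ and rescaling, we get
$$n\,\nu_n(\mathbb R^k)+\varepsilon\int g_0(x,y)\,d\nu_n(x)<\int h(\|x\|)\,d\nu_n(x)=1\quad\text{for all }y.$$

The origin contributes at most $h(0)/n$ to the last integral. Along a subsequence, one fixed cone $V_u$ therefore contributes at least $1/(2|\mathcal U|)$. Restrict to this cone and rescale again. We obtain finitely supported measures $\nu_n$ on $V_u$ and a constant $\Gamma$ with
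$$\nu_n(\mathbb R^k)\to0,\qquad\int h(\|x\|)\,d\nu_n=1,\qquad\sup_y\int g_0(x,y)\,d\nu_n(x)\le\Gamma.\tag{8}$$

Put $t_0=\max\{t:C(t)=0\}$, $s=2t_0+4$ and $\eta=C(s)+1$. Choose $L$ with $C(L)>C(s)+\eta N\Gamma$, so that $L>t_0$. Let
$$z_i=-\big(s+3(i-1)L\big)u,\qquad\mu=\sum_{i=1}^N\delta_{z_i}.$$
Let $F$ and $F_n$ be the normalizations of $\mu$ and $\mu+\eta\nu_n$. Then $F_n\to F$ in total variation. Minimizing $D(A,F_n)$ over $|A|\le N$ is the same as minimizing
$$J_n(A)=\sum_{i=1}^Nc_A(z_i)+\eta\int\big(c_A(x)-C(\|x\|)\big)\,d\nu_n(x).\tag{9}$$
A minimizer $A_n$ exists by continuity: if $F_n$ is supported in $U_b$, any level outside $U_{2b}$ can be replaced by $0$. Comparison with $\{0,z_2,\dots,z_N\}$ gives
$$J_n(A_n)\le C(s).\tag{10}$$

Since $C(\|x\|)-c_A(x)\le\sum_{y\in A}g_0(x,y)$, the integral in (9) is at least $-N\Gamma$. Hence $c_{A_n}(z_i)<C(L)$ for every $i$. The closed balls of radius $L$ about the $z_i$ are disjoint, so $A_n$ has exactly one point in each. A subsequence converges to a codebook $A$ with exactly one point in each ball.

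Suppose that $A$ were optimal for $F$. Then $D(A,F)=0$, so its $i$-th point lies within $t_0$ of $z_i$. For large $n$ in the subsequence, each $y\in A_n$ lies within $t_0+1$ of some $z_i$. By (3),
$$\|x-y\|\ge\|x\|+\tfrac s2-t_0-1=\|x\|+1\qquad(x\in V_u,\ y\in A_n).$$
By (8), this gives $J_n(A_n)\ge\eta>C(s)$, contrary to (10). Together with Theorem 2.1, we have proved the main result.

**Theorem 2.2.** *Fix a norm on $\mathbb R^k$, a continuous cost $C$, and an integer $N\ge2$. The following are equivalent.*

*(i) $C$ satisfies (H).*

*(ii) Whenever $F_n\to F$ weakly and $N$-point codebooks $A_n$, optimal for $F_n$, converge to an $N$-point codebook $A$, the limit $A$ is optimal for $F$.*

*(iii) Whenever $F_n\to F$ weakly and $A_n\to A$ with $|A|\ge2$, we have $R(A,F)\le\liminf_n R(A_n,F_n)$.*

*If (H) fails, then (ii) fails for finitely supported $F_n$ converging in total variation to the uniform distribution on $N$ points.*

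*Checking the condition.* Condition (H) is trivial when $h$ is bounded. Next put
$$q(t)=\frac{1+h(t+1)}{1+h(t)}$$
and suppose that $\limsup_{t\to\infty}q(t)\le1$. Fix an integer $m\ge1$. For large $t$ we have $1+h(t)\le2(1+h(t-j))$ for $1\le j\le m$. Summing over $j$ gives
$$h(t)\le1+\frac2m\big(C(t)-C(t-m)\big).$$
Let $Y$ be uniform on $\{2mu:u\in\mathcal U\}$. By (3), $C(t)-C(t-m)\le|\mathcal U|\,Eg_0(x,Y)$ when $\|x\|=t\ge2m$. Since $m$ is arbitrary and $h$ is bounded on bounded intervals, (H) follows.

In the other direction, (H) implies $C(t+1)\le K+(1+\varepsilon)C(t)$. Hence $C(t)=O((1+\varepsilon)^t)$ for every $\varepsilon>0$. Finally, if $q$ has a limit greater than one, then $h$ grows at least exponentially, and so does $C$. We collect these facts.

**Corollary 2.3.** *In every dimension and for every norm, (H) holds if $h$ is bounded or if $\limsup_{t\to\infty} q(t)\le1$. Condition (H) implies $\log(1+C(t))=o(t)$. If $q(t)$ has a limit in $[0,\infty]$, then (H) is equivalent to $\log(1+C(t))=o(t)$.*

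Thus (H) holds for all concave costs, all Lipschitz costs and all powers $t^r$, $r>0$. For $\exp(t^\alpha)-1$, $\alpha>0$, it holds exactly when $\alpha<1$.

Without regularity, no condition on the order of growth can replace (H). Consider
$$C(t)=t^2+\sum_{j\ge1}\frac{4^j}{j}\min\{(t-2^j)^+,1\},$$
which is continuous and satisfies $C(t)/t^2\to1$. Let $\|x_j\|=t=2^j$ with $j\ge2$. Then $h(t)\ge4^j/j$ and $C(t)\le2t^2$, and the series is constant on $[3t/4,t]$. Treating $\|y\|\le t/4$ and $\|y\|>t/4$ separately, we find
$$g_0(x_j,y)\le8t\|y\|\,1\{\|y\|<2t\}.$$
Hence $\sum_{j\ge2}4^{-j}g_0(x_j,y)\le32$ for every $y$. Condition (H) would then make $\sum1/j$ finite, so it fails.

Neither restriction on the number of levels in Theorem 2.1 can be removed. Take squared error on the line, and let $n$ be large. If $F_n$ is proportional to $\delta_0+n^{-1}\delta_n+n^{-1}\delta_{n^2}$, a variant of the example in [1], the optimal two-point codebook is $\{n/(n+1),n^2\}$. Its one-point limit $\{1\}$ is not optimal for $\delta_0$. If $F_n$ is proportional to $\delta_{-1}+\delta_0+\delta_1+n^{-1}\delta_n$, then $\{-1,\frac12,n\}$ is optimal. Its limit is optimal among two-level quantizers but not among three-level quantizers.

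*A rate for power costs.* Let $C(t)=t^r$ with $r>1$, and fix $a\ge1$. We treat two cases together, with $K$ denoting constants that may change from line to line.

- **Case 1.** The space is $\mathbb R^k$ with any norm, and $K$ depends only on $a,r,k$.
- **Case 2.** The space is a separable real Hilbert space, $r\le2$, codebooks have at most $N$ points, and $K$ depends only on $a,r,N$.

Let $\int\|x\|^rdF\le a^r$. Let $G$ be any distribution and $A$ a codebook with $R:=R(A,G)<\infty$. By the definition of redundancy, $\int\|x\|^{r-1}dG<\infty$. Suppose that $A'=A\cap U_a$ has at least two points and that the other levels have norm at least $\rho$. Let $B\subset U_a$ with $|B|\le|A'|$.

Take $X,X'$ from Theorem 1.1, and let $W=TX'$ with $T$ as in (5). If $\rho\ge6a$, then $W=X'$ whenever $\|X-X'\|\le1$ and $\|X\|\le\rho/4$. Markov's inequality gives
$$P\{\|X-W\|>\beta\}\le\beta,\qquad\beta:=\min\{1,\ \pi(F,G)+(6a/\rho)^r\}.\tag{11}$$
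This is trivial when $\rho<6a$. By (5), the law $G'$ of $W$ satisfies $R(A',G')\le R$.

We claim that there are a Borel function $\ell$ with $0\le\ell(x)\le\|x\|$ and a set $\mathcal V$ of at most $K$ unit vectors such that
$$\big|c_y(x)-\|x\|^r\big|\le K\big(1+\ell(x)^{r-1}\big)\qquad(y\in A'\cup B),\tag{12}$$
$$\max_{u\in\mathcal V}\big(c_{A'}(x)-c_{tu}(x)\big)\ge t^r/K\qquad(\ell(x)\ge t\ge K).\tag{13}$$

In Case 1, take $\ell(x)=\|x\|$ and $\mathcal V=\mathcal U$. The mean value theorem gives (12). If $x\in V_u$ and $\|x\|\ge t\ge4a$, then (3) gives
$$c_{A'}(x)-c_{tu}(x)\ge(\|x\|-a)^r-(\|x\|-t/2)^r\ge(t/4)^r.$$

In Case 2, let $\mathcal V$ consist of the vectors $\pm y/\|y\|$ for nonzero $y\in A'\cup B$, so that $|\mathcal V|\le4N$. Put
$$v(x)=\max_{u\in\mathcal V}\langle x,u\rangle,\qquad w(x)=v(x)\|x\|^{r-2},\qquad\ell=w^{1/(r-1)},$$
with $w(0)=0$. Since $r\le2$, we have $\ell(x)\le v(x)\le\|x\|$.

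Let $y\in A'\cup B$. If $\|x\|\ge2a$, the numbers $\|x-y\|^2$ and $\|x\|^2$ differ by at most $2av(x)+a^2$. Between them, the derivative of $s\mapsto s^{r/2}$ is at most $2\|x\|^{r-2}$. If $\|x\|<2a$, both $c_y(x)$ and $\|x\|^r$ are at most $9a^2$. In either event,
$$\big|c_y(x)-\|x\|^r\big|\le4aw(x)+9a^2,$$
which proves (12).

Now let $\ell(x)\ge t\ge52a^2$, so that $v(x)\ge t$ and $w(x)\ge t^{r-1}\ge1$. If $u$ attains $v(x)$, then $\|x-tu\|^2\le\|x\|^2-tv(x)$. Concavity of $s^{r/2}$ gives $c_{tu}(x)\le\|x\|^r-tw(x)/2$. Therefore
$$c_{A'}(x)-c_{tu}(x)\ge(t/2-13a^2)\,w(x)\ge t^r/4.$$
This proves the claim.

Define $\tau\ge1$ by $\tau^r=1+\sup_y\int(c_{A'}-c_y)^+dG'$. By (4) and (12),
$$\tau^r\le1+R+K\big(1+E\,\ell(W)^{r-1}\big)<\infty.\tag{14}$$
By (13), Markov's inequality and a union bound over $\mathcal V$,
$$P\{\ell(W)\ge t\}\le K(\tau/t)^r.$$
After enlarging $K$, this holds for all $t>0$. Let $\Lambda$ be an event of probability at most $\gamma$, where $\gamma>0$, and put $b=\tau\gamma^{-1/r}$. Then
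$$E\big[\ell(W)^{r-1};\Lambda\big]\le\gamma b^{r-1}+K\tau^r\int_b^\infty t^{-2}dt\le K\tau^{r-1}\gamma^{1/r}.\tag{15}$$
The final bound is trivial for $\gamma=0$. Taking $\gamma=1$ and using (14) gives $\tau^r\le1+R+K\tau^{r-1}$. Hence $\tau^r\le K(1+R)$.

Let $f=c_{A'}-c_B$, so that $Ef(W)\le R$. Let $\Lambda$ be the event in (11). Outside $\Lambda$,
$$|f(X)-f(W)|\le2r\beta\,(\|X\|+a+1)^{r-1},$$
and the right side has expectation at most $K\beta$. By (12) and Hölder's inequality, $E[|f(X)|;\Lambda]\le K\beta^{1/r}$. By (12) and (15), $E[|f(W)|;\Lambda]\le K\tau^{r-1}\beta^{1/r}$. Adding these estimates proves the following.

**Theorem 2.4.** *Let $C(t)=t^r$ with $r>1$, in Case 1 or Case 2. Let $a\ge1$ and $\int\|x\|^rdF\le a^r$. Let $G$ be any distribution and $A$ a codebook with $R=R(A,G)<\infty$. Suppose that $A'=A\cap U_a$ has at least two points and that all other levels have norm at least $\rho>0$, with $\rho=\infty$ if there are none. Then every codebook $B\subset U_a$ with $|B|\le|A'|$ satisfies*
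$$D(A',F)-D(B,F)\le R+K(1+R)^{1-1/r}\Big(\pi(F,G)^{1/r}+\frac1\rho\Big).$$

The exponent $1/r$ cannot be increased with a constant uniform in $F$, even on the line with $R=0$ and $\rho=\infty$. For large $t$, let $F_t$ and $G_t$ be the normalizations of
$$\mu_t=(1+1/t)\delta_{-1}+\delta_0+\delta_1\qquad\text{and}\qquad\mu_t+t^{-r}\delta_t.$$
Then $\pi(F_t,G_t)\le t^{-r}$. A two-level quantizer divides the four atoms of the second measure into consecutive groups. Before normalization, the possible costs are as follows.

- If $-1$ and $1$ share a group, the cost is at least $2$.
- For the groups $\{-1\},\{0,1,t\}$, the best second level $y$ tends to $\frac12$. Since $|1-y/t|^r\ge1-ry/t$, the cost is at least $2^{1-r}+1-(r/2+o(1))/t$.
- For the groups $\{-1,0\},\{1,t\}$, the levels $-\frac12,1$ give cost $2^{1-r}+1-(r-2^{-r}+o(1))/t$.

Since $2^{1-r}<1$ and $r-2^{-r}>r/2$, the optimal codebook $A_t$ uses the last division. Its levels tend to $-\frac12$ and $1$, so its cost under $\mu_t$ is at least $2^{1-r}+(2^{-r}+o(1))/t$. The codebook $B=\{-1,\frac12\}$ has cost $2^{1-r}$ under $\mu_t$. Thus, with $a=2$ and some $c>0$,
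$$D(A_t,F_t)-D(B,F_t)\ge c/t\ge c\,\pi(F_t,G_t)^{1/r}.$$
Here both levels converge although $|x|^r$ is not uniformly integrable with respect to $\{G_t\}$. So Theorem 2.1 applies to this family, while the theorems of [1] do not.

*The role of dimension.* Let $r>2$ and $N\ge2$, and let $u,e_1,e_2,\dots$ be orthonormal. Put
$$z_i=(4i-3)u,\qquad\mu=\sum_{i=1}^N\delta_{z_i},\qquad\nu_n=\frac2r\,n^{2-r}\,n^{-6}\sum_{j=1}^{n^6}\delta_{ne_j}.$$
The normalizations $F_n$ of $\mu+\nu_n$ converge in total variation to $F=\mu/N$. Choose $A_n$ minimizing the distortion for $F_n$ among codebooks with at most $N$ points. By projection we may take it in the convex hull of the support, so $A_n\subset U_n$ for large $n$. It minimizes
$$J_n(A)=\int c_A\,d\mu+\int(c_A-n^r)\,d\nu_n.$$

Put $J(A)=\int c_A\,d\mu+\min_{y\in A}\|y\|^2$. Convexity of $s^{r/2}$ gives
$$\|ne_j-y\|^r-n^r\ge\tfrac r2\,n^{r-2}\big(\|y\|^2-2n\langle e_j,y\rangle\big).$$
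For $y\in U_n$, the Cauchy–Schwarz and Bessel inequalities give $n^{-6}\sum_{j\le n^6}|\langle e_j,y\rangle|\le n^{-2}$. Hence $J(A_n)\le J_n(A_n)+2N/n$. Also $J_n(B)\to J(B)$ for each fixed codebook $B\subset\mathbb Ru$.

The strongly convex function $\varphi(y)=\|y-u\|^r+\|y\|^2$ has its minimum at $\sigma u$ for some $0<\sigma<1$, and $\varphi(\sigma u)<1$. Comparison with $B=\{\sigma u,z_2,\dots,z_N\}$ gives $\limsup_n J(A_n)\le\varphi(\sigma u)<1$. For large $n$, therefore, $A_n=\{y_1,\dots,y_N\}$ with $\|y_i-z_i\|<1$, and
$$J(A_n)=\varphi(y_1)+\sum_{i\ge2}\|y_i-z_i\|^r.$$
It follows that $A_n\to B$. But $B$ is not optimal for $F$, since $D(B,F)>0$.

Each $F_n$ lives in a finite-dimensional subspace. So for $r>2$ the constant in Theorem 2.4 must depend on the dimension, even for the Euclidean norm and fixed $N$. For $1<r\le2$, on the other hand, Case 2 can be applied to each competitor $B$ with $a$ sufficiently large, and one passes to the limit by dominated convergence. This gives the following dichotomy.

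**Theorem 2.5.** *Let $C(t)=t^r$ with $r>1$, and let $N\ge2$. In an infinite-dimensional separable real Hilbert space, statement (ii) of Theorem 2.2 holds for all limits $F$ with finite $r$-th moment if and only if $r\le2$.*

## III. APPLICATIONS

Let $X_1,X_2,\dots$ be a stationary ergodic training sequence in $\mathbb R^k$ with marginal $F$, and let $C$ be a continuous cost satisfying (H). By the ergodic theorem, the empirical distributions converge weakly to $F$ almost surely. This remains true if $o(n)$ of the first $n$ vectors are replaced by arbitrary ones. Let $A_n$ have redundancy $o(1)$ on the altered data. Theorem 2.1 shows that, almost surely, every subsequential limit of $A_n$ with $M\ge2$ points is an optimal $M$-level codebook for $F$. In contrast with [2, Theorem 5.5], this needs no moment, no independence and no constraint on the cells. That theorem, however, also covers $M=1$.

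Suppose instead that a fraction at most $\varepsilon$ of the data is replaced, and that $C(t)=t^r$ with $r>1$. The Prokhorov distance from the altered empirical distribution to $F$ is then at most $\varepsilon+o(1)$ almost surely. Let $N\ge2$ and $a\ge1$. Assume that $\int\|x\|^rdF\le a^r$ and that $F$ has an optimal $N$-point codebook in $U_a$. Whenever an optimal $N$-point codebook $A_n$ for the altered data also lies in $U_a$, Theorem 2.4 gives
$$R(A_n,F)\le K\varepsilon^{1/r}+o(1).$$
Corruption must therefore either drive a level out of the ball, which the designer can observe, or cause only this much redundancy. For Euclidean squared error the bound is $K\sqrt\varepsilon+o(1)$, with $K$ depending only on $a$ and $N$.

Finally, consider the proposals of Linde, Buzo and Gray [8] as formulated in [1]. One designs for the law of $(1-a_n)X+a_nZ$, where $X\sim F$ and $a_n\downarrow0$. Alternatively, one designs for the empirical law of $(1-a_i)X_i+a_iZ_i$, $i\le n$, where the pairs are independent copies of $(X,Z)$. For the cost $t^r$, the analysis in [1] assumes moments of order $r$ for the first scheme and of order $2r$ for the second.

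Both schemes converge weakly to $F$ without any moments. This is clear for the first. For the second, the strong law gives, almost surely and for every rational $b>0$,
$$\limsup_n\frac1n\sum_{i\le n}\min\{1,a_i\|Z_i-X_i\|\}\le E\min\{1,b\|Z-X\|\}.$$
The right side tends to zero with $b$. Hence the perturbed and unperturbed empirical laws have the same limits on bounded Lipschitz functions. For any continuous cost satisfying (H), and for arbitrary $X$ and $Z$, every limit of optimal codebooks that has at least two points is thus optimal for $F$, almost surely in the second scheme. This concerns globally optimal or asymptotically optimal codebooks. It does not assert that the iteration of Lloyd [7] finds them.

## IV. CONCLUSION

For continuous nondecreasing costs on $\mathbb R^k$ and limits with at least two levels, condition (H) is necessary and sufficient for weak convergence alone to preserve optimality at the limiting number of levels. Every power cost satisfies it. For $r>1$, bounded codebooks with at least two levels, and a bounded $r$-th moment of the limit, the sharp modulus is the Prokhorov distance to the power $1/r$. For the Euclidean norm and a fixed number of levels, this estimate is independent of the dimension exactly when $r\le2$.

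## APPENDIX

Here we prove inequality (6).

**Theorem A.1.** *Let the cost $C$ satisfy (H). For every integer $a\ge1$ and every $\varepsilon>0$ there are a constant $K'$ and a random vector $Y'$ such that $\Delta_a(x)\le K'+\varepsilon\,Eg_a(x,Y')$ for all $x\in\mathbb R^k$.*

*Proof.* Let $\Sigma$ be a finite $1$-net of $U_{a+1}$. By radial projection onto this ball, every $w\in\mathbb R^k$ satisfies $d(w,\Sigma)\le\max\{1,\|w\|-a\}$. Hence
$$\min_{z\in\Sigma}C(\|w-z\|)\le C(1)+C(\|w\|-a).\tag{16}$$

Let $\|x\|>a$, and put $x_j=x+jx/\|x\|$ for $j=-a,\dots,a-1$. Then
$$\Delta_a(x)=\sum_jh(\|x_j\|),\qquad C(\|x_j\|)\le C(\|x\|-a)+\Delta_a(x),$$
and $\|x_j-y\|\ge\|x-y\|-a$ for every $y$. Applying (16) with $w=x-y$, we get
$$g_0(x_j,y)\le\Delta_a(x)+C(1)+\sum_{z\in\Sigma}g_a(x,y+z).$$

Take $K$ and $Y$ from (H) with the parameter $\eta=\min\{1,\varepsilon\}/(4a|\Sigma|)$. Let $Y'=Y+\zeta$, where $\zeta$ is uniform on $\Sigma$ and independent of $Y$. Summing (H) over the $2a$ points $x_j$ gives
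$$\Delta_a(x)\le2aK+2a\eta\big(\Delta_a(x)+C(1)+|\Sigma|\,Eg_a(x,Y')\big).$$
Since $2a\eta\le\frac12$, it follows that
$$\Delta_a(x)\le4aK+C(1)+\varepsilon\,Eg_a(x,Y').$$
For $\|x\|\le a$ we have $\Delta_a(x)\le C(2a)$, so enlarging the constant completes the proof. ∎
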